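\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[square,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\val}{\operatorname{val}}

\title{Hardness thresholds for Gold Grabbing on nearly complete split graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Gold Grabbing Game, two players take turns collecting vertices of a weighted graph without disconnecting it. Greedy play was recently proved optimal on complete split graphs with a clique of size two. We determine how far from complete a split graph can be before the game becomes hard. Suppose that each independent vertex misses at most $d$ clique vertices. On graphs of even order, the first player never loses if $d\le1$, whatever the weights. On graphs of even order with weight $2$ on the clique and $1$ elsewhere, deciding whether she loses is NP-complete for $d=2$ and PSPACE-complete for every $d\ge3$. We also show that greedy play always comes within $2d\Delta$ of the game value, where $\Delta$ is the difference between the largest and smallest weights, and that the factor $2d$ is best possible. For every fixed $d\ge2$, no polynomial-time strategy guarantees an error below $\lfloor d/2\rfloor\Delta$ unless $\mathrm P=\mathrm{NP}$.
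\end{abstract}

\section{Introduction}

An instance of \emph{Gold Grabbing} (GG) consists of a connected graph $G$ and weights $w:V(G)\to\mathbb Z^+$. Starting with Alice, two players alternately delete a vertex that is not a cut vertex and add its weight to their score. When no vertex is left, the higher score wins.

The game goes back to a puzzle of \citet{winkler}. On trees of even order, \citet{micek} showed that Alice obtains a quarter of the weight, and \citet{seacrest} raised this to a half. For weights in $\{0,1\}$, \citet{eoh} showed that she obtains half on even graphs with no induced cycle carrying a leaf at each vertex. \citet{hollom} showed that excluding the odd cycles of this kind is not sufficient for arbitrary weights. On general graphs, \citet{cibulka} proved that deciding the winner is PSPACE-complete. Their reduction uses exponentially large weights, and they asked what happens for weights $0$ and $1$.

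Our starting point is the work of \citet{brandao}. They prove that greedy play is optimal on the complete split graphs $CS_{(1,n)}$ and $CS_{(2,n)}$, deduce that Alice does not lose on $CS_{(2,n)}$ when the order is even, and announce preliminary results for larger cliques. They also give a split graph on which greedy play fails, and trace the failure to the edges missing between the clique and the independent set. This suggests measuring what is missing. We call the largest number of clique vertices missed by an independent vertex the \emph{deficiency} of the split graph, so that complete split graphs have deficiency $0$.

In this paper we locate the deficiency at which their conclusions break down. For graphs of even order there are three regimes.
\begin{itemize}
\item Up to deficiency $1$, Alice never loses, for any weights (Theorem~\ref{thm:one}).
\item With deficiency at most $2$, weight $2$ on the clique and weight $1$ elsewhere, deciding whether she loses is NP-complete (Theorem~\ref{thm:two}).
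\item With deficiency at most $3$ and the same weights, the problem is PSPACE-complete (Theorem~\ref{thm:three}).
\end{itemize}
The hardness results also hold for weights $0$ and $1$, since adding a constant to all weights does not affect an even game. In addition, we find the worst-case error of greedy play at each deficiency $d$ (Theorem~\ref{thm:greedy}). For $d\ge2$, no polynomial-time strategy improves this bound by more than a constant factor unless $\mathrm P=\mathrm{NP}$ (Corollary~\ref{cor:approx}).

The obstacle to proving hardness is that a graph of deficiency $d$ has no cut vertex until at most $d+1$ clique vertices remain. Before that moment the rules forbid nothing, so a reduction cannot use connectivity to dictate the order of play. Instead, every deviation must be punishable through the identity of the last few clique vertices.

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:positive} treats the greedy strategy and deficiency $1$, Section~\ref{sec:hard} contains the lower bounds, and Section~\ref{sec:conclusion} lists the questions left open.

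\section{Preliminaries}\label{sec:prelim}

All game graphs are connected. A vertex is \emph{feasible} if it is not a cut vertex. The \emph{outcome} of a play is Alice's score minus Bob's, and $\val(G)$ is the outcome under optimal play. Thus $\val(\emptyset)=0$ and
\[
\val(G)=\max\{w(v)-\val(G-v): v\text{ is feasible}\}.
\]
Bob wins when $\val(G)<0$. A player is \emph{greedy} if he or she always takes a heaviest feasible vertex, with ties broken arbitrarily. A strategy has \emph{loss} at most $\lambda$ on $G$ if it guarantees an outcome of at least $\val(G)-\lambda$ when Alice uses it, and at most $\val(G)+\lambda$ when Bob uses it. We write $n=|V(G)|$ and $\Delta=\max w-\min w$, and we number the moves $1,\dots,n$.

\subsection{Split Graphs of Bounded Deficiency}

A split graph is given with a partition into a nonempty clique $C$ and an independent set $I$. Put $m=|C|$. The \emph{deficiency} is the maximum of $|C\setminus N(v)|$ over $v\in I$, or $0$ if $I$ is empty. The \emph{standard weights} are $2$ on $C$ and $1$ on $I$. With these weights and $n$ even, the outcome is the number of clique vertices taken by Alice minus the number taken by Bob.

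In a position of the game, $S$ denotes the set of remaining clique vertices. A \emph{pendant} of $c\in S$ is a remaining independent vertex whose only remaining neighbor is $c$. A position is \emph{locked} if every vertex of $S$ has a pendant. This includes the case $S=\emptyset$.

\begin{figure}[h]
\centering
\begin{tikzpicture}[every node/.style={draw,circle,minimum size=7mm,inner sep=0pt,font=\small},thick]
\node[fill=gray!30] (a) at (-0.9,0) {$2$};
\node[fill=gray!30] (b) at (0.9,0) {$2$};
\node[fill=gray!30] (c) at (0,1.1) {$2$};
\node (x) at (-2.4,0) {$1$};
\node (y) at (2.4,0) {$1$};
\node (z) at (0,2.3) {$1$};
\draw (a)--(b)--(c)--(a) (a)--(x) (b)--(y) (c)--(z);
\end{tikzpicture}
\caption{A locked split graph of deficiency $2$ with standard weights.}
\label{fig:net}
\end{figure}

\subsection{Structural Lemmas}

\begin{lemma}[Cut Vertices]\label{lem:cut}
In a position with at least three vertices, the cut vertices are exactly the clique vertices that have a pendant. If the deficiency is at most $d$ and some clique vertex has a pendant, then $|S|\le d+1$.
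\end{lemma}
\begin{proof}
A split graph with at least two vertices is connected if and only if every independent vertex has a neighbor in the clique. This gives the first claim. A pendant misses $|S|-1$ clique vertices, which gives the second.
\end{proof}

The strategy in part (ii) of the next lemma is the one that \citet{cibulka} use in their generalization of an example of Micek and Walczak.

\begin{lemma}[Endgame]\label{lem:end}
Let $G$ be a split graph of even order.
\begin{enumerate}
\item[(i)] Alice can take a clique vertex on move $n-1$.
\item[(ii)] From a locked position, with either player to move, Bob can collect at least $|S|-1$ further clique vertices.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{(i)} The last two vertices are adjacent, so one of them is in $C$.

\textbf{(ii)} Bob leaves a locked position after each of his moves. If he faces a locked position, he fixes one pendant for each vertex of $S$. The number of vertices is odd, so there is a further independent vertex, and he takes it. If he faces a position that is not locked, then Alice has just taken the last pendant of a single clique vertex, and he takes that clique vertex. By Lemma~\ref{lem:cut}, Alice gets no clique vertex before her last move.
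\end{proof}

\noindent\textbf{Example (Figure~\ref{fig:net}).} Lemma~\ref{lem:end} gives one clique vertex to Alice and two to Bob. Hence $\val(G)=-1$.

\section{Greedy Play and Deficiency One}\label{sec:positive}

\subsection{The Loss of the Greedy Strategy}

\begin{theorem}[Greedy Loss]\label{thm:greedy}
On a split graph of deficiency at most $d$, the greedy strategy has loss at most $2d\Delta$. For every $d\ge1$ and $\Delta\ge2$, there is such a graph on which its loss is at least $2d(\Delta-1)$.
\end{theorem}
\begin{proof}
Take any two plays, the first with Alice greedy and the second with Bob greedy. Let $u_j$ be the vertex taken on move $j$ of the first play if $j$ is odd, and of the second play if $j$ is even. Fix an integer $\theta$ with $\min w<\theta\le\max w$. Call a vertex \emph{heavy} if its weight is at least $\theta$, and let $T$ be the number of heavy vertices.

We claim that $u_j$ is heavy for at least $T-d$ indices $j$. Suppose that $j\le T-d$ and $u_j$ is not heavy. Before that move, at least $T-j+1\ge d+1$ heavy vertices remain, and all are cut vertices. By Lemma~\ref{lem:cut}, exactly $d+1$ remain and they form $S$. Thus $j=T-d$, and all earlier moves of that play took heavy vertices, so all of $C$ is heavy. The presence of a cut vertex also gives $j\le n-2$. A clique vertex is feasible on move $n-1$ of either play, so $u_{n-1}$ is heavy and makes up for the index $j$. This proves the claim.

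Let $W$ be the total weight, $a$ Alice's score in the first play, and $b$ Bob's score in the second. Summing the claim over $\theta$ gives $a+b\ge W-d\Delta$, that is,
\[
2a-W\ \ge\ (W-2b)-2d\Delta .
\]
Here $2a-W$ and $W-2b$ are the two outcomes. If Alice is optimal in the second play, then $W-2b\ge\val(G)$, which bounds the loss of greedy Alice. If Bob is optimal in the first play, then $2a-W\le\val(G)$, which bounds the loss of greedy Bob.

For the example, take a clique of $d+1$ vertices of weight $\Delta+1$, each with one pendant of weight $2$. Add an independent vertex $z$ of weight $1$ adjacent to the whole clique. Greedy Alice always takes a pendant while one is left, and Bob can answer with its neighbor, so she scores $2d+3$. If she starts with $z$ instead, Bob must take a pendant on each of his first $d$ turns, and she answers with its neighbor. She then scores at least $d(\Delta+1)+3$. The outcomes differ by at least $2d(\Delta-1)$.
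\end{proof}

The case $d=0$ is the extension to all complete split graphs anticipated by \citet{brandao}.

\subsection{Deficiency One}

For weights $0$ and $1$, the following statement is covered by \citet{eoh}, whose induction on pairs of moves we also use.

\begin{theorem}[Deficiency One]\label{thm:one}
If $G$ is a split graph of even order and deficiency at most $1$, then $\val(G)\ge0$ for all weights.
\end{theorem}
\begin{proof}
We first note a fact about an even star with center $y$ whose leaves weigh at most $\mu$. Its value is at least $w(y)-\mu$, because Alice can take a heaviest leaf on each turn but the last, and then take $y$.

We use induction on $n$, the case $n\le2$ being clear. Let $n\ge4$. If $G$ has a cut vertex, then $|C|\le2$. For each cut vertex $x$, let $p_x$ be a lightest pendant of $x$. Let $Z$ be the set of cut vertices with $w(x)>w(p_x)$, and let $Y$ consist of all vertices other than the $x$ and $p_x$ with $x\in Z$.

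If $Y=\emptyset$, then $G$ is a path $p_x\,x\,y\,p_y$. Alice can collect whichever of $\{p_x,y\}$ and $\{p_y,x\}$ is heavier, so $\val(G)\ge 0$.

Otherwise $|Y|\ge2$. Some heaviest vertex $a$ of $Y$ is feasible, since a cut vertex in $Y$ has a pendant in $Y$ that is at least as heavy. Alice takes $a$. If Bob's reply weighs at most $w(a)$, we are done by induction. The vertices of $Z$ are still cut vertices, so we may assume that he takes $p_x$, where $x\in Z$ and $w(p_x)>w(a)$. Then $p_x$ was the only pendant of $x$ in $G$, as any other would lie in $Y$ and be heavier than $a$. Put $G'=G-a-p_x$. Since $w(x)>w(p_x)$, it is enough to prove
\begin{equation}\label{eq:one}
\val(G')\ge w(x)-w(a).
\end{equation}

\textbf{Case 1: $x$ is a cut vertex of $G'$.} Then $x$ has acquired a new pendant, so $C=\{x,a\}$. Thus $G'$ is an even star with center $x$ and leaves in $Y$, and (\ref{eq:one}) follows from the fact above.

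\textbf{Case 2: $x$ is feasible in $G'$.} Alice takes $x$. If Bob's reply weighs at most $w(a)$, induction gives (\ref{eq:one}). Otherwise $Z=C=\{x,y\}$, and Bob takes $p_y$, because $y$ is still a cut vertex. What remains is an even star with center $y$ and leaves in $Y$. Alice therefore secures at least $w(x)-w(p_y)+w(y)-w(a)>w(x)-w(a)$ in $G'$.
\end{proof}

Figure~\ref{fig:net} shows that the theorem fails for deficiency $2$.

\section{Lower Bounds}\label{sec:hard}

Throughout this section, $G$ is a split graph of even order with standard weights.

\subsection{Deficiency Two}

A set of clique vertices is \emph{dominating} if every vertex of $I$ has a neighbor in it. Let $D$ be the graph on $C$ whose edges are the dominating pairs, and let $\alpha$ denote the independence number. The next two lemmas give a strategy to each player in terms of these notions.

We use a theorem of \citet{hajnal}: in any graph $H$, the sizes of the union and of the intersection of all maximum independent sets add up to at least $2\alpha(H)$. In particular, if $\alpha(H)>|V(H)|/2$, then deleting a suitable vertex decreases $\alpha(H)$.

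\begin{lemma}[Alice's Strategy]\label{lem:alice}
If $m$ is odd and $\alpha(D)\le(m+1)/2$, then $\val(G)\ge1$.
\end{lemma}
\begin{proof}
Write $s=|S|$. Alice maintains $\alpha(D[S])\le\lfloor s/2\rfloor+1$ at her turns as long as $s\ge3$. This holds initially. When it holds, there is $c\in S$ with $\alpha(D[S-c])\le\lfloor s/2\rfloor$: use Hajnal's theorem in the case of equality, and any $c$ otherwise. As $\lfloor s/2\rfloor<s-1$, the set $S-c$ contains a dominating pair. So $c$ is feasible, and she takes it. After Bob's reply at least $s-2$ clique vertices remain, and the inequality holds again.

Alice thus takes clique vertices on moves $1,3,\dots,m-2$, and one more on move $n-1$. Her total is at least $(m+1)/2$.
\end{proof}

\begin{lemma}[Bob's Strategy]\label{lem:bob}
Let $d\ge2$ be even, let the deficiency be at most $d$, and let $m$ be odd. Suppose that some $A\subseteq C$ with $|A|\ge(m+d+1)/2$ has no dominating subset of size $d$. Then $\val(G)\le1-d$.
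\end{lemma}
\begin{proof}
The hypotheses imply $m\ge|A|\ge d+1$. Until the first locked position, Bob takes a feasible clique vertex on each turn, choosing one outside $A$ when he can. During the first $m-d-1$ moves every vertex is feasible, and he has $(m-d-1)/2\ge|C\setminus A|$ turns. Hence the first locked position has $S\subseteq A$ and $\ell:=|S|\le d+1$.

Choose $B$ with $S\subseteq B\subseteq A$ and $|B|=d+1$. For each $c\in B\setminus S$, some vertex of $I$ has $B-c$ as its exact set of non-neighbors in $C$. These $d+1-\ell$ vertices are distinct and have no neighbor in $S$, so they have already been taken. (If $\ell=0$, all of $I$ has been taken, since otherwise the preceding position would be locked.)

So at least $(m-\ell)+(d+1-\ell)$ moves have been made, and Bob holds at least $(m+d+1)/2-\ell$ clique vertices. By Lemma~\ref{lem:end} he gets at least $\ell-1$ more, for a total of at least $(m+d-1)/2$.
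\end{proof}

\begin{lemma}[Gap]\label{lem:gap}
For every fixed even $d\ge2$, it is NP-hard to distinguish $\val(G)\le1-d$ from $\val(G)\ge1$ on graphs of deficiency at most $d$.
\end{lemma}
\begin{proof}
Deciding whether $\alpha(H_0)\ge s$, for a nonempty graph $H_0$ and $s\ge3$, is NP-complete \citep{karp}. Let $H$ consist of $d/2$ disjoint copies of $H_0$, and put $t=sd/2\ge d+1$. Then either $\alpha(H)\ge t$ or $\alpha(H)\le t-d/2$, according to the answer. This alternative is preserved if we add an isolated vertex and increase $t$ by one, or if we add a universal vertex and keep $t$. These operations change $2t-|V(H)|$ by $+1$ and $-1$, so we can arrange $2t-|V(H)|=d+1$. Now $m=|V(H)|$ is odd and at least $d+1$.

Let $C=V(H)$. For each independent set $Z$ of $H$ with $|Z|\le d$, add to $I$ a vertex with neighborhood $C\setminus Z$. Duplicate one of these vertices if necessary to make $n$ even. The resulting graph is connected, has polynomial size and deficiency at most $d$, and satisfies $D=H$. If $\alpha(H)\ge t=(m+d+1)/2$, Lemma~\ref{lem:bob} applies to a maximum independent set of $H$. Otherwise $\alpha(H)\le(m+1)/2$, and Lemma~\ref{lem:alice} applies.
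\end{proof}

\begin{theorem}[Deficiency Two]\label{thm:two}
On a split graph of even order and deficiency at most $2$ with standard weights, Bob wins if and only if $m$ is odd and $\alpha(D)\ge(m+3)/2$. Deciding whether he wins is NP-complete.
\end{theorem}
\begin{proof}
For odd $m$, the criterion follows from Lemma~\ref{lem:alice} and from Lemma~\ref{lem:bob} with $d=2$. For even $m$, Alice can take clique vertices on moves $1,3,\dots,m-3$, when $|S|\ge4$, and on move $n-1$. She gets $m/2$ of them and does not lose. The criterion places the problem in NP, and Lemma~\ref{lem:gap} gives hardness.
\end{proof}

\noindent\textbf{Example (Figure~\ref{fig:net}).} Here $m=3$ and no pair is dominating, so $\alpha(D)=3=(m+3)/2$. The criterion confirms that Bob wins.

\begin{corollary}\label{cor:approx}
Fix $d\ge2$ and $\Delta\ge1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time strategy has loss less than $\lfloor d/2\rfloor\Delta$ on all split graphs of even order and deficiency at most $d$ with weights $1$ and $1+\Delta$.
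\end{corollary}
\begin{proof}
Put $k=\lfloor d/2\rfloor$. Take the instances of Lemma~\ref{lem:gap} for deficiency $2k$, and change the clique weights to $1+\Delta$. This multiplies every outcome by $\Delta$. If both players use the supposed strategy, the outcome differs from the value by less than $k\Delta$. Comparing it with $(1-k)\Delta$ decides the instance.
\end{proof}

\subsection{Deficiency Three}

We pass through an auxiliary \emph{elimination game}. It is played on a set $X$ of even size at least $4$, with a family $\mathcal F$ of triples from $X$. Starting with Alice, the players alternately delete arbitrary elements until three survive. Alice makes the last deletion, and she wins if the surviving triple is in $\mathcal F$. Otherwise Bob wins.

\begin{lemma}[Transfer]\label{lem:transfer}
From $(X,\mathcal F)$ one can construct in polynomial time a graph $G$ of deficiency at most $3$ such that $\val(G)\ge0$ if Alice wins the elimination game, and $\val(G)\le-2$ otherwise.
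\end{lemma}
\begin{proof}
Let $C=X$. For each $Z\subseteq X$ that is either a pair or a triple outside $\mathcal F$, add $2m$ independent vertices with neighborhood $X\setminus Z$. The graph is connected and has even order. No pair is dominating, and the dominating triples are the members of $\mathcal F$.

Suppose that Alice wins the elimination game. She follows her winning strategy as long as Bob takes clique vertices, and afterwards takes arbitrary clique vertices. This is feasible on moves $1,3,\dots,m-3$, because either $|S|\ge5$ or her move leaves a triple of $\mathcal F$. Counting move $n-1$, she gets $m/2$ clique vertices.

Suppose that Bob wins the elimination game. Until the first locked position he takes feasible clique vertices, following his winning strategy as long as Alice has taken only clique vertices. In this phase Alice makes at most $m+1<2m$ moves, so a copy of every independent vertex remains. The first locked position therefore has $|S|\in\{3,4\}$.

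If $|S|=4$, at least $m-4$ moves have been made, and by Lemma~\ref{lem:end} Bob ends with at least $(m-4)/2+3$ clique vertices. If $|S|=3$, Alice has taken an independent vertex. Indeed, otherwise the four clique vertices left after $m-4$ moves would contain no member of $\mathcal F$, and that position would already be locked. So at least $m-2$ moves have been made, and Bob ends with at least $(m-2)/2+2$ clique vertices. Both totals equal $m/2+1$.
\end{proof}

\subsubsection{The construction}

We reduce from the PSPACE-complete problem of evaluating a formula
\[
\Phi=\forall x_1\exists y_1\cdots\forall x_N\exists y_N\ \varphi,
\]
where $N\ge1$ and $\varphi$ is a conjunction of $M\ge1$ clauses \citep{stockmeyer}. The set $X$ will be the vertex set of a graph $H$, the disjoint union of \emph{variable blocks} $P_1,\dots,P_N$ and \emph{clause blocks} $Q_1,\dots,Q_M$.

\smallskip
\noindent\textbf{Variable blocks.} The block $P_i$ contains two adjacent elements $p_i^0,p_i^1$ and a number of \emph{keys}. Each key $g$ has its own \emph{partner} $\bar g$ in $P_i$, which is its only neighbor. There are two kinds of keys.
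\begin{itemize}
\item There are four \emph{value keys} $g_i^{a,b}$ with $a,b\in\{0,1\}$. The partner of $g_i^{a,b}$ is adjacent to $p_i^a$.
\item There is an \emph{alarm key} $h_t$ for each $t\in T_i$. Its partner is adjacent to both $p_i^0$ and $p_i^1$. For $i<N$, the set $T_i$ consists of the value keys of $P_{i+1}$. The set $T_N=\{r_1,\dots,r_M\}$ consists of one element of each clause block, specified next.
\end{itemize}
The block has no other edges.

\smallskip
\noindent\textbf{Clause blocks.} Every alarm key \emph{serves} every clause. The value key $g_i^{a,b}$ serves clause $j$ if setting $x_i=a$ and $y_i=b$ makes a literal of that clause true. The block $Q_j$ is a complete bipartite graph with sides of equal size. Its right side consists of $r_j$ and an element $v_{j,g}$ for each key $g$ serving clause $j$. Its left side consists of an element $z_j$ and further elements called \emph{fillers}.

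\smallskip
\noindent\textbf{Winning triples.} Certain edges \emph{demand} an element of another block:
\[
p_i^a\bar h_t\ \text{ demands }t,\qquad
z_jv_{j,g}\ \text{ demands }g,\qquad
z_jr_j\ \text{ demands }h_{r_j}.
\]
The family $\mathcal F$ consists of all independent triples of $H$ and all triples $e\cup\{t\}$ in which the edge $e$ demands $t$.

\smallskip
The construction takes polynomial time. Every block has a perfect matching and at least four elements, so $|X|$ is even. We say that Alice \emph{opens $P_i$ with value $a$} if she deletes $p_i^{1-a}$ while $p_i^a$ survives. She \emph{opens $Q_j$} if she makes the first deletion in $Q_j$ and deletes a filler.

The role of the alarm key $h_t$ is to let Bob claim that $t$ will not survive. He can safely make this claim if Alice opens blocks out of order, and she can refute it if she does not.

\subsubsection{Strategies in the elimination game}

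\begin{lemma}[True Formulas]\label{lem:true}
If $\Phi$ is true, then Bob wins the elimination game.
\end{lemma}
\begin{proof}
Bob keeps a collection of disjoint \emph{pairs}, each an edge of $H$. Initially each key is paired with its partner. When Alice deletes a paired element, he deletes its mate. He answers her other moves as follows.
\begin{itemize}
\item If she opens $P_i$ with value $a$, he \emph{selects} a key $g$ of $P_i$ whose partner is adjacent to $p_i^a$. If $g$ survives, he deletes it and pairs $\bar g$ with $p_i^a$. Otherwise he deletes $p_i^a$. In both cases $g$ is gone.
\item If she opens $Q_j$, he selects a key $g$ serving clause $j$ and deletes $r_j$. He pairs $z_j$ with $v_{j,g}$ and pairs the rest of $Q_j$ along arbitrary edges.
\item If she makes any other first deletion in $Q_j$, he deletes an element on the opposite side, in such a way that $z_j$ is one of the two deleted elements. He pairs the rest along arbitrary edges.
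\end{itemize}

It remains to specify the selections. An opening is \emph{premature} if it opens $P_{i+1}$ while $P_i$ is unopened, or opens a clause block while $P_N$ is unopened. In the latter case put $i=N$.

Before the first premature opening, the variable blocks are opened in order. When $P_k$ is opened with value $a$, Bob sets $x_k=a$, obtains $y_k=b$ from a winning strategy for $\Phi$, and selects $g_k^{a,b}$. When a clause block is opened, the assignment is complete and satisfies $\varphi$. He then selects a previously selected value key that serves the clause.

If the first premature opening is that of $P_{i+1}$ with value $a$, he selects $t=g_{i+1}^{a,0}$. If it is that of $Q_j$, he puts $t=r_j$. In both cases $t\in T_i$, and $t$ is gone after his reply. From this opening onwards, he selects $h_t$ in $P_i$ and in every clause block, and he selects value keys in the other variable blocks.

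Consider the four survivors after Bob's last move. Within each block the survivors have a perfect matching, so there is no independent triple. Suppose that an edge $e$ survives together with an element that it demands. Then exactly two elements survive in each of two blocks, and $e$ is one of Bob's pairs. There are three possibilities.
\begin{itemize}
\item We have $e=p_i^a\bar h_t$. This pair was formed after $t$ was deleted.
\item We have $e=z_jv_{j,g}$ for a value key $g$. This pair was formed after $g$ was deleted.
\item We have $e=z_jv_{j,h_t}$. If $h_t$ survives, then $P_i$ is still unopened, so its three elements $h_t,p_i^0,p_i^1$ all survive.
\end{itemize}
Each gives a contradiction, so the four survivors contain no member of $\mathcal F$.
\end{proof}

\begin{lemma}[False Formulas]\label{lem:false}
If $\Phi$ is false, then Alice wins the elimination game.
\end{lemma}
\begin{proof}
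Suppose that Alice is to move with $2s\ge4$ survivors, of which $s+1$ form an independent set. She has $s-1$ moves left, enough to delete everything outside that set, and so she wins. Call a move of Bob \emph{fatal} if it creates such a position. We may assume that he makes no fatal move.

\medskip
\textbf{Stage 1: the variable blocks.} A variable block is \emph{pending} if Alice has opened it and nothing else has been deleted from it. It is \emph{finished} if she has opened it with some value $a$ and exactly one more element has been deleted, namely $p_i^a$ or a key whose partner is adjacent to $p_i^a$.

Finished blocks and untouched clause blocks are bipartite graphs with perfect matchings. In such a graph, any given element is avoided by an independent set containing half of the elements.

In $P_i$, for each $a$, consider two independent sets. The first consists of $p_i^a$ and all keys of $P_i$. The second is obtained from the first by replacing $g_i^{1-a,0}$ and $g_i^{1-a,1}$ with their partners. Each contains half of $P_i$ and is unaffected by an opening with value $a$. Their intersection consists of $p_i^a$ and the keys whose partners are adjacent to $p_i^a$. Only the alarm keys lie in all four sets.

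Suppose now that Bob is to move, one block is pending, and every other block is finished or untouched. With $2s+1$ survivors, choosing one of the above sets in each block gives an independent set of size $s+1$. A move that is not fatal must delete an element common to all these choices. So Bob must either finish the pending block or delete an alarm key in an untouched variable block.

Alice starts by opening $P_1$. Whenever Bob finishes the pending block, she opens the first untouched variable block. Whenever he deletes an alarm key in an untouched block, she opens that block, which makes it finished. The stage ends with all variable blocks finished, all clause blocks untouched, and Alice to move.

She chooses the values as follows. As long as no alarm key has been deleted, the blocks are opened in order, and she opens $P_i$ with the value of $x_i$ given by a falsifying strategy for $\Phi$. She reads $y_i=b$ if Bob deletes $g_i^{a,b}$, and $y_i=0$ if he deletes $p_i^a$. Suppose that he deletes an alarm key, and let the first one be $h_t\in P_i$. At that moment the block containing $t$ is untouched. If $t=g_{i+1}^{a,b}$, she uses the value $1-a$ when she opens $P_{i+1}$. All her other values are then arbitrary. Whether $t$ is a value key or some $r_j$, it survives this stage.

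\medskip
\textbf{Stage 2: finding a demand.} We show that Alice reaches a position, with her to move, with two properties. The surviving graph is bipartite and has a perfect matching. Moreover, it has an edge $uv$ that demands a survivor $t$, where $v$ is the only surviving neighbor of $u$.

If an alarm key was deleted, let $h_t\in P_i$ be the first one. The position already has these properties, with $u=\bar h_t$ and $v$ the survivor among $p_i^0,p_i^1$.

Otherwise the assignment falsifies some clause $j$, and every key serving that clause survives. Alice deletes the fillers of $Q_j$ one at a time. After each deletion, any reply outside the right side of $Q_j$ is fatal. The block is therefore reduced to an edge $z_jv$. This edge demands a key $t$ that serves clause $j$, and we take $u=z_j$.

\medskip
\textbf{Stage 3: the last moves.} The elements $u$ and $t$ lie in different components, and every component has a perfect matching. So the survivors can be split into independent sets $A$ and $B$ of equal size with $u,t\in B$. Alice deletes the elements of $B\setminus\{u,t\}$ one at a time. Any reply in $B$ is fatal, so she reaches a set $\{u,t,a_1,a_2\}$ with $a_1,a_2\in A$. If $v\in\{a_1,a_2\}$, she leaves $\{u,v,t\}$. Otherwise she leaves the independent triple $\{u,a_1,a_2\}$. Both triples are in $\mathcal F$.
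\end{proof}

\subsubsection{Main Theorem}

\begin{theorem}[Deficiency Three]\label{thm:three}
For every $d\ge3$, deciding whether Bob wins GG is PSPACE-complete on split graphs of even order and deficiency at most $d$ with standard weights.
\end{theorem}
\begin{proof}
The recurrence for $\val(G)$ has depth $n$ and can be evaluated in polynomial space. By Lemmas~\ref{lem:true} and~\ref{lem:false}, Bob wins the elimination game built from $\Phi$ exactly when $\Phi$ is true. Lemma~\ref{lem:transfer} turns that game into an instance of GG of deficiency at most $3$, which Bob wins under the same condition.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The guarantee of \citet{brandao} that Alice does not lose in even order extends to every split graph of deficiency $1$ and fails at deficiency $2$. For even order and standard weights, deciding whether she loses is NP-complete at deficiency $2$ and PSPACE-complete from deficiency $3$ onwards. Thus, unless $\mathrm P=\mathrm{NP}$, no efficient strategy is optimal once independent vertices may miss two clique vertices. What does extend is an approximate form of their theorem: greedy play has loss at most $2d\Delta$, and under the same assumption this order of magnitude is optimal for $d\ge2$.

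Three questions remain open: (i) whether the exact value can be computed in polynomial time at deficiency $1$ with arbitrary weights; (ii) whether the problem of Theorem~\ref{thm:two} stays in NP for arbitrary weights; and (iii) where the best loss of a polynomial-time strategy lies between $\lfloor d/2\rfloor\Delta$ and $2d\Delta$.

\end{document}
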